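\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\AT}{\mathrm{at}}
\newcommand{\CO}{\mathrm{co}}
\newcommand{\NT}{\mathrm{nt}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{\bf Identification of principal causal effects when both negative controls and the unmeasured confounder act additively on the outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
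\maketitle

\begin{abstract}
Nonparametric analyses of confounded principal strata assume that a negative control and the unmeasured confounder have no direct effect on the outcome. We show that these exclusion restrictions can all be replaced by the absence of interactions. The two negative controls and the confounder may each have an unknown additive effect on the mean outcome, different in every stratum and treatment arm. The negative control exposure may also affect the strata. Principal causal effects are then identified under monotonicity, one conditional independence for the second control, completeness and bridge conditions, and a redundancy condition on the observed law of the controls. The central fact is that the direct effect of a negative control exposure is determined up to a uniformly minimum variance unbiased estimator, in the model that treats the confounder as a parameter. Without an intermediate variable, this fact extends proximal identification to an exposure proxy with an additive direct effect, under a condition that is also necessary for categorical variables and a binary outcome. We verify our conditions in generic normal and categorical models with a finite confounder of at least three levels and sufficiently rich controls, and in examples with a continuous confounder. They fail in homoscedastic linear Gaussian models. Counterexamples show that no unrestricted two-way interaction can be added to the main theorem. For categorical controls and confounder we give a root-$n$ estimator.
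\end{abstract}

\section{Introduction}

When a treatment changes an intermediate variable such as survival or compliance, individuals with the same observed value of that variable are not comparable across treatment arms. \citet{FR} instead group individuals by the two potential values of the intermediate variable. Average effects within these principal strata include the complier average causal effect \citep{AIR} and the survivor average causal effect.

The strata are latent, so the observed outcome distributions are mixtures even in a randomized trial. One way to separate them is principal ignorability \citep{DL}; see \citet{CHL} for bounds when it fails. Another uses an auxiliary variable that predicts the stratum but has no direct effect on the outcome \citep{DGYZ,WZR,JD}. The versions of this approach in those papers that allow a direct effect restrict its functional form or equate it across strata. All of these methods take the treatment to be ignorable.

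Confounded strata are studied by \citet{Ked} and \citet{Luo}. The latter use a negative control exposure $A$ and a negative control intermediate variable $W$ as proxies of an unmeasured confounder $U$. Their nonparametric theorem excludes both $A$ and $W$ from the outcome. With an ordered probit model for the strata they can admit either one, and they admit both only in a linear outcome model with common slopes. The choice matters. In their study of returns to schooling, $A$ is parental education and $W$ is an intelligence score. The estimated complier effect on log wage is $-0.68$, with 95\% interval $(-1.85,-0.25)$, when both are excluded. It is $0.87$, with interval $(0.05,1.93)$, when $W$ may affect wages. All their results on principal effects further assume that $U$ does not confound the outcome within strata, and they leave the removal of this assumption open. Yet parental education, test scores and unmeasured ability may all affect wages, and parental education may affect schooling.

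In this paper, we establish identification with all of these effects present. We assume that $A$, $W$ and $U$ enter the mean outcome additively, through unknown functions that are unrelated across strata and arms. In exchange, the controls must be richer than the latent variables they measure. Some functions of $A$ then have conditional mean zero at every value of $U$, and weighting by them removes the confounding while retaining information on the direct effect of $A$. Theorem~\ref{thm:ate} determines exactly how much is retained, and applies to proximal inference without an intermediate variable. Theorem~\ref{thm:main}, the main result, identifies all principal causal effects under monotonicity and explicit independence, completeness, bridge and redundancy conditions. It allows a continuous confounder and uses no parametric model. Theorem~\ref{thm:inter} shows that it becomes false if any two-way interaction is admitted. Theorem~\ref{thm:probit} returns to the ordered probit setting of \citet{Luo} and, when both controls are continuous and predict the strata, identifies a single model containing their four outcome specifications. We also give an estimator for categorical controls and confounder.

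We build on the proximal framework of \citet{MGT} and the treatment bridge of \citet{Cui}, in which the negative control exposure has no direct effect. \citet{YST} allow invalid proxies provided that some candidates are valid, and \citet{YY} combine proxies with an instrumental variable. The closest ideas come from measurement error models. \citet{Lew} identifies the effect of a misclassified binary regressor from a three-valued variable that may shift the outcome but does not modify the effect. \citet{BDL} identify additive regressions with a classically mismeasured regressor and no excluded instrument. The idea of exchanging exclusion for additivity is thus not ours. Our contribution is its characterization for an unrestricted measurement mechanism, and its use when a second latent variable, the stratum, modifies every direct effect.

\section{Notation and assumptions}

We observe independent copies of $(Z,S,Y,A,W)$, where the treatment $Z$ and the intermediate variable $S$ are binary. Their potential values satisfy $S=S_Z$ and $Y=Y_Z$. The controls $A,W$ and the unmeasured confounder $U$ take values in standard Borel spaces. Other covariates are conditioned on and suppressed, so every function below may depend on them freely. Equalities between random variables hold almost surely, and $L^2(A)$ denotes the functions of $A$ with finite second moment.

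The principal stratum is $G=(S_0,S_1)$. We write $\AT=(1,1)$, $\CO=(0,1)$ and $\NT=(0,0)$ for always-takers, compliers and never-takers, and put
\[
\pi_g=\pr(G=g),\qquad \mu_{z,g}=E(Y_z\mid G=g),\qquad \Delta_g=\mu_{1,g}-\mu_{0,g}.
\]

\begin{assumption}[Monotonicity and positivity]\label{as:mono}
$S_1\ge S_0$, and $\pr(Z=z,G=g\mid A,U)>0$ for $z=0,1$ and $g=\AT,\CO,\NT$.
\end{assumption}

Let $I_{z,s}=1(Z=z,S=s)$, and let $\cG_{z,s}$ be the set of strata with $S_z=s$. The cells with $\cG_{0,1}=\{\AT\}$ and $\cG_{1,0}=\{\NT\}$ are pure. Those with $\cG_{1,1}=\{\AT,\CO\}$ and $\cG_{0,0}=\{\CO,\NT\}$ are mixed.

\begin{assumption}[Proxy independence]\label{as:proxy}
$W\indep (Z,A)\mid (G,U)$.
\end{assumption}

This is implied by the negative control assumption of \citet{Luo},
\begin{equation}\label{eq:luo}
(Z,A)\indep (G,W)\mid U.
\end{equation}
Unlike \eqref{eq:luo}, it leaves the association between $(Z,A)$ and $G$ given $U$ unrestricted.

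\begin{assumption}[No interaction]\label{as:add}
For $z=0,1$,
\[
E(Y_z\mid Z,A,W,U,G)=\alpha_{z,G}(A)+\beta_{z,G}(W)+\gamma_{z,G}(U),
\]
where $Y_z$ and all $\alpha_{z,g}(A)$, $\beta_{z,g}(W)$ and $\gamma_{z,g}(U)$ have finite second moments.
\end{assumption}

The right side does not involve the realized treatment $Z$, which expresses latent ignorability in mean. The eighteen functions are otherwise unknown. Interactions of $A$, $W$ or $U$ with the treatment level and the stratum are allowed; only interactions among $A$, $W$ and $U$ are ruled out. We keep the term negative control, although neither variable is now excluded from the outcome.

A quantity is identified if it takes the same value under all laws that satisfy the stated assumptions and produce the given observed law. The confounder, and its state space, may differ between these laws.

\section{Identification}

\subsection{Average effects with an invalid negative control exposure}

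Regard the conditional law of $A$ given $(Z=z,U=u)$ as a statistical model with parameter $u$. Define
\begin{align*}
\cN_z&=\bigl\{B\in L^2(A):E\{B(A)\mid Z=z,U\}=0\bigr\},\\
\cU_z&=\bigl\{\delta\in L^2(A):E\{\delta(A)B(A)\mid Z=z,U\}=0\text{ for all }B\in\cN_z\bigr\}.
\end{align*}
The elements of $\cN_z$ are the unbiased estimators of zero. By the covariance criterion of \citet{LS}, $\cU_z$ consists of the uniformly minimum variance unbiased estimators in the class $L^2(A)$, with null sets of parameter values ignored; see also \citet{Bah}. It always contains the constants. The following result does not involve $S$ or Assumptions~\ref{as:mono}--\ref{as:add}.

\begin{theorem}\label{thm:ate}
Fix $z$, and suppose that
\begin{enumerate}
\item[(a)] $W\indep(Z,A)\mid U$ and $\pr(Z=z\mid A,U)>0$;
\item[(b)] for integrable $\phi$, $E\{\phi(U)\mid W\}=0$ implies $\phi(U)=0$;
\item[(c)] some $q_z\in L^2(A)$ satisfies $E\{1(Z=z)q_z(A)\mid U\}=1$;
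\item[(d)] $E(Y_z\mid Z,A,W,U)=\alpha_z(A)+\beta_z(W,U)$, where $Y_z$ and both terms have finite second moments.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item[(i)] The spaces $\cN_z$ and $\cU_z$ and the set of functions $q_z$ in (c) are identified. The solutions $h\in L^2(A)$ of
\begin{equation}\label{eq:mom}
E[B(A)\{Y-h(A)\}\mid Z=z,W]=0\quad\text{for all }B\in\cN_z
\end{equation}
are exactly the elements of $\alpha_z+\cU_z$.
\item[(ii)] Suppose that
\begin{equation}\label{eq:bal}
E\{1(Z=z)q_z(A)\delta(A)\}=E\{\delta(A)\}\quad\text{for all }\delta\in\cU_z,
\end{equation}
as is the case when $\cU_z$ contains only constants. Then $E(Y_z)$ is identified, and for any solution $h$ of \eqref{eq:mom},
\[
E(Y_z)=E[h(A)+1(Z=z)q_z(A)\{Y-h(A)\}].
\]
\item[(iii)] Suppose that $U,A,W$ have finitely many levels, all joint probabilities of $(Z,A,W,U)$ are positive, and $Y_z$ is binary with the means in (d) lying in $(0,1)$. If \eqref{eq:bal} fails, then $E(Y_z)$ is not identified.
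\end{enumerate}
\end{theorem}

When $\alpha_z=0$, the choice $h=0$ gives the weighting formula of \citet{Cui}. To permit $\alpha_z\ne0$, we exploit the failure of the model for $A$ to have nonconstant optimal unbiased estimators. For instance, suppose that $U$ is continuous and $A$ is normal given $(Z,U)$, with constant variance and a nonzero linear dependence on $U$. Then $\cN_z=\{0\}$, and \eqref{eq:mom} is empty. Example~\ref{ex:cox} below shows that two observed levels of precision reduce $\cU_z$ to the constants.

\subsection{Nonparametric identification of principal causal effects}

With an intermediate variable, each mixed cell contains two sets of direct effects. To separate them, $W$ must be informative about the stratum as well as the confounder. Call a class of bounded functions \emph{determining} if the only finite signed measure that integrates all of them to zero is the zero measure. Polynomials on $[0,1]$ are an example.

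\begin{assumption}[Completeness]\label{as:comp}
For integrable $\phi$, $E\{\phi(Z,G,U)\mid Z,G,A\}=0$ implies $\phi(Z,G,U)=0$.
\end{assumption}

\begin{assumption}[Bridge functions]\label{as:bridge}
\leavevmode
\begin{enumerate}
\item[(i)] For every $g$ and every $\phi$ in a determining class containing the constant $1$, some bounded $t$ satisfies $E\{t(W)\mid G,U\}=1(G=g)\phi(U)$. We write $\ell_g$ for a solution with $\phi=1$.
\item[(ii)] For every $(z,g)$, some $q_{z,g}\in L^2(A)$ satisfies $E\{1(Z=z)q_{z,g}(A)\mid G=g,U\}=1$.
\item[(iii)] For every $z$ and every $b$ in a determining class, some integrable $f(Z,S,A)$ satisfies $f(z,z,A)=b(A)$ and $E\{f(Z,S,A)\mid W\}=0$.
\end{enumerate}
\end{assumption}

Part (ii) is a treatment bridge within a stratum. Part (iii) says that weights on a mixed cell can be balanced for $W$ by signed weights on the other three cells. When $U$ has $k$ levels, Lemma~\ref{lem:finite} in the supplementary material reduces Assumptions~\ref{as:comp} and~\ref{as:bridge} to two rank conditions. The $k$ laws of $A$ given $(z,g,u)$ must be linearly independent for each $(z,g)$, and so must the $3k$ laws of $W$ given $(g,u)$.

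Define $\cN_{z,g}$ and $\cU_{z,g}$ in the same way as $\cN_z$ and $\cU_z$, conditioning also on $G=g$. Let
\[
\cD_{z,s}=\bigl\{D\in L^2(W):E\{D(W)\mid G=g,U\}=0\text{ for all }g\in\cG_{z,s}\bigr\}.
\]

\begin{assumption}[Redundancy]\label{as:red}
\leavevmode
\begin{enumerate}
\item[(i)] Each $\cU_{z,g}$ contains only constants.
\item[(ii)] For each cell $(z,s)$, if functions $\delta_g\in L^2(W)$, $g\in\cG_{z,s}$, satisfy
\[
E\{D(W)\delta_G(W)\mid Z=z,S=s,A\}=0\quad\text{for all }D\in\cD_{z,s},
\]
then each $\delta_g(W)$ is constant on the event $G=g$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:mono}, \ref{as:proxy}, \ref{as:comp} and~\ref{as:bridge}, the law of $(Z,S,A,W)$ determines the law of $(Z,G,A,W)$, the sets of bridge functions $\ell_g$ and $q_{z,g}$, and whether Assumption~\ref{as:red} holds.
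\item[(ii)] Under Assumptions~\ref{as:mono}--\ref{as:red}, the direct effects $\alpha_{z,g}(A)$ and $\beta_{z,g}(W)$ are identified on the event $G=g$ up to additive constants, and all $\mu_{z,g}$ and $\Delta_g$ are identified. For $g\in\cG_{z,s}$, put $H_{z,g}=I_{z,s}\,q_{z,g}(A)\ell_g(W)$. Then, whatever constants are chosen,
\begin{equation}\label{eq:formula}
\pi_g\mu_{z,g}=E(H_{z,g}Y)+E\bigl[\{1(G=g)-H_{z,g}\}\{\alpha_{z,G}(A)+\beta_{z,G}(W)\}\bigr].
\end{equation}
\end{enumerate}
\end{theorem}

The proof removes the three effects in turn. Weighting by $D\in\cD_{z,s}$ eliminates $\alpha$ and $\gamma$, and reveals $\beta$. After $\beta$ is subtracted, a function of $W$ isolates one stratum and $B\in\cN_{z,g}$ eliminates its $\gamma$, which reveals $\alpha$. The remainder depends in mean only on $(G,U)$ within each arm, and $H_{z,g}$ transports it to the whole stratum. The law of $U$ is never recovered. The argument for $\Delta_{\AT}$ uses outcomes only when $S=1$, so it applies to truncation by death.

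The next result shows that the conditions are typical for a finite confounder and rich controls. Both of its cases allow \eqref{eq:luo} to hold or to fail.

\begin{proposition}\label{prop:generic}
Suppose that Assumptions~\ref{as:mono} and~\ref{as:proxy} hold and that $U$ has $k$ levels, $3\le k<\infty$. Then Assumptions~\ref{as:comp}--\ref{as:red} hold in each of the following cases.
\begin{enumerate}
\item[(a)] $A\mid(z,g,u)\sim N(\theta_{z,g,u},1)$, with $k$ distinct means for each $(z,g)$, and $W\mid(g,u)\sim N(\vartheta_{g,u},1)$, where different multisets of three indices $(g,u)$ give different sums of the $\vartheta_{g,u}$.
\item[(b)] $A$ is categorical with at least $k+1$ levels, and for each $(z,g)$ any $k$ of the vectors $\{\pr(A=a\mid z,g,u)\}_{u}$ are linearly independent. The variable $W$ is categorical with at least $2k^2$ levels, and the table $\pr(W\mid G,U)$ lies outside a Lebesgue null set, which may depend on the law of $(Z,A,G,U)$.
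\end{enumerate}
\end{proposition}

\subsection{Nonidentification in the presence of interactions}

Theorem~\ref{thm:main} admits all three main effects. It cannot be extended to any unrestricted two-way interaction, even under \eqref{eq:luo}.

\begin{theorem}\label{thm:inter}
Suppose that Assumptions~\ref{as:mono}--\ref{as:red} and \eqref{eq:luo} hold, that $U,A,W$ have finitely many levels with all joint probabilities of $(Z,A,W,U,G)$ positive, and that the outcome is binary with the means in Assumption~\ref{as:add} lying in $(0,1)$. Enlarge Assumption~\ref{as:add} by adding, for each $(z,g)$, an unrestricted function of one pair of variables. Then $\Delta_{\AT}$ is not identified in the enlarged model
\begin{enumerate}
\item[(i)] if the pair is $(A,W)$ or $(W,U)$;
\item[(ii)] if the pair is $(A,U)$ and two levels of $U$, labelled $1$ and $2$, satisfy $\pr(Z=1\mid A,U=1)>\pr(Z=1\mid A,U=2)$ and $\gamma_{z,\AT}(1)>\gamma_{z,\AT}(2)$ for $z=0,1$.
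\end{enumerate}
\end{theorem}

\subsection{Identification under an ordered probit model}

If $U$ does not confound the outcome within strata, Assumptions~\ref{as:comp}--\ref{as:red} can be replaced by the stratum model of \citet{Luo}:
\begin{equation}\label{eq:probit}
\pr(S_1=1\mid Z,A,W)=\Phi(V),\qquad \pr(S_0=1\mid Z,A,W)=\Phi(V-\tau),
\end{equation}
where $V=\psi_0+\psi_zZ+\psi_aA+\psi_wW$ and $\tau>0$. Their Proposition~1 gives conditions for identifying these probabilities from the negative controls. We take that conclusion as a hypothesis.

\begin{theorem}\label{thm:probit}
Suppose that $S_1\ge S_0$, that $0<\pr(Z=1)<1$, and that in both arms the law of $(A,W)$ is equivalent to Lebesgue measure on the same, possibly unbounded, rectangle in $\mathbb R^2$. Suppose that the probabilities \eqref{eq:probit} are identified, with $\psi_a\psi_w\ne0$. If each $Y_z$ is integrable and
\[
E(Y_z\mid Z,A,W,G)=\alpha_{z,G}(A)+\beta_{z,G}(W)
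\]
for unknown measurable functions, then all principal causal effects are identified.
\end{theorem}

The four outcome specifications in Theorem~3 of \citet{Luo} are special cases: both functions are constant, only $\beta$ is constant, only $\alpha$ is constant, or both are linear. Under the conditions of Theorem~\ref{thm:probit}, identification therefore does not require a choice among them.

\section{Estimation}\label{sec:est}

Suppose that $A$ and $W$ have $d_A$ and $d_W$ levels and that $U$ has a known number $k$ of levels. We construct weights, without using the outcome, that balance all three main effects at once.

In the first step, let $Q_{z,s}$ and $P_{z,g}$ be the $d_A\times d_W$ matrices with entries $\pr(Z=z,S=s,A=a,W=w)$ and $\pr(Z=z,G=g,A=a,W=w)$. Let $N_s$ be the orthogonal projector onto the null space of the matrix obtained by stacking $Q_{0,s}$ on $Q_{1,s}$. With $+$ denoting the Moore--Penrose inverse,
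\begin{equation}\label{eq:P}
P_{1,\AT}=Q_{1,1}N_0(Q_{0,1}N_0)^+Q_{0,1},\qquad
P_{0,\NT}=Q_{0,0}N_1(Q_{1,0}N_1)^+Q_{1,0}.
\end{equation}
Also $P_{0,\AT}=Q_{0,1}$ and $P_{1,\NT}=Q_{1,0}$, and the complier matrices follow by subtraction. Put $\bar P_g=P_{0,g}+P_{1,g}$, whose entries sum to $\pi_g$.

In the second step, for $g\in\cG_{z,s}$, let $\Omega_{z,g}$ be the minimum-norm solution $\Omega$ of the following linear equations, taken over all $j\in\cG_{z,s}$:
\begin{equation}\label{eq:sys}
\begin{gathered}
(\Omega\circ P_{z,j})\one=1(j=g)\bar P_g\one,\qquad
(\Omega\circ P_{z,j})^\T\one=1(j=g)\bar P_g^\T\one,\\
P_{z,j}^\T\,\Omega\,P_{z,j}^\T=1(j=g)(\bar P_g^\T\one)(P_{z,g}\one)^\T.
\end{gathered}
\end{equation}
Here $\circ$ is the entrywise product and $\one$ is a vector of ones. The three equations balance functions of $A$, $W$ and $U$, respectively.

For the sample versions, replace $Q_{z,s}$ by frequencies, and compute each projector and inverse from a singular value decomposition truncated at the population rank. This rank is $2k$ for the stacked matrices, $k$ for the inverses in \eqref{eq:P}, and $|\cG_{z,s}|(d_A+d_W+k^2-2)$ for \eqref{eq:sys}. With $\mathbb P_n$ the sample mean, set
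\[
\widehat\mu_{z,g}=\mathbb P_n\{I_{z,s}\widehat\Omega_{z,g}(A,W)Y\}/\widehat\pi_g,
\qquad \widehat\Delta_g=\widehat\mu_{1,g}-\widehat\mu_{0,g}.
\]

\begin{proposition}\label{prop:est}
In the setting of this section, suppose that Assumptions~\ref{as:mono}--\ref{as:red} hold and that all joint probabilities of $(Z,A,W,U,G)$ are positive. Then \eqref{eq:P} holds, \eqref{eq:sys} is solvable, the ranks are as stated, and $n^{1/2}(\widehat\Delta_g-\Delta_g)$ converges in distribution to a centred normal law.
\end{proposition}

\section{Examples}

\begin{example}[A binary confounder]\label{ex:bin}
In Theorem~\ref{thm:ate}, let $U$ and $W$ be binary. Let $A$ have three levels with distinct values of $p_a=E(W\mid Z=z,A=a)$. Every function of $U$ is affine in $E(W\mid U)$, so we may write $E(\beta_z\mid U)=b_0+b_1E(W\mid U)$ and $E(W\beta_z\mid U)=c_0+c_1E(W\mid U)$. Then
\[
\mathrm{cov}(Y,W\mid Z=z,A=a)=c_0+(c_1-b_0)p_a-b_1p_a^2 .
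\]
The direct effect of $A$ has dropped out, and $-b_1$ is the leading coefficient of the parabola through three observed points. Hence
\[
E(Y_z)=E\{E(Y-b_1W\mid Z=z,A)\}+b_1E(W).
\]
This case is a close relative of the result of \citet{Lew}.
\end{example}

\begin{example}[Two levels of precision]\label{ex:cox}
Let $U,\varepsilon_A,\varepsilon_W$ be standard normal and $J$ uniform on $\{1,2\}$, all independent. Put $W=U+\varepsilon_W$ and $A=(J,U+\sigma_J\varepsilon_A)$ with $\sigma_1>\sigma_2>0$, as in the two-instrument example of \citet{Cox}. Let $\pr(Z=1\mid A,W,U)=1/(1+e^{-cU})$. Then conditions (a)--(c) of Theorem~\ref{thm:ate} hold and $\cU_z$ contains only constants. The average treatment effect is thus identified under (d), whatever the direct effects.
\end{example}

\begin{example}[A continuous confounder of the strata]\label{ex:unif}
Let $U$ be uniform on $[0,1]$, and let $Z\indep G\mid U$. Suppose that $e(u)=\pr(Z=1\mid U=u)$ is Lipschitz on $[0,1]$ with values in $(0,1)$. Suppose that the functions $\pi_g(u)=\pr(G=g\mid U=u)$ are positive and continuous for the three strata, and that no ratio of two of them is constant on an interval. Put
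\[
A=U+\varepsilon_A,\qquad W=U+2(S_0+S_1)+\varepsilon_W,
\]
where $\varepsilon_A$ and $\varepsilon_W$ are uniform on $[0,2]$ and $[0,6]$, independent of each other and of $(Z,G,U)$. Under monotonicity, Assumptions~\ref{as:mono}, \ref{as:proxy} and~\ref{as:comp}--\ref{as:red} hold. Theorem~\ref{thm:main} can therefore apply with scalar controls and a continuous confounder.
\end{example}

Examples~\ref{ex:cox} and~\ref{ex:unif} are verified in the supplementary material.

\section{Discussion}

Variation in a proxy beyond what is needed to measure the confounder can be used to identify an additive direct effect of that proxy. Under Assumptions~\ref{as:mono}--\ref{as:red}, this removes every exclusion restriction on the outcome from the analysis of confounded principal strata.

The exchange has costs. Additivity depends on the outcome scale. Theorem~\ref{thm:main} also asks more of the controls than the nonparametric theorem of \citet{Luo}, so neither result contains the other. Although Assumption~\ref{as:red} is a property of the observed law under the other assumptions, estimates may be unstable when it nearly fails. We have proved its sufficiency, but not its necessity, for principal effects. Estimation with continuous controls, finite-sample performance and the removal of monotonicity remain to be studied.

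\newpage
\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs of propositions and theorems}

\subsection{Lemmas}

\begin{lemma}\label{lem:W}
Suppose that Assumption~\ref{as:bridge}(i) holds. Let $\mathcal T_g$ be the set of bounded $t$ with $E\{t(W)\mid G=j,U\}=0$ for all $j\ne g$. If $\xi(G,U)$ is integrable and $E\{\xi(G,U)t(W)\}=0$ for all $t\in\mathcal T_g$, then $1(G=g)\xi(G,U)=0$. In particular, $E\{\xi(G,U)\mid W\}=0$ implies $\xi(G,U)=0$.
\end{lemma}

\begin{proof}
The functions $t$ supplied for stratum $g$ by Assumption~\ref{as:bridge}(i) lie in $\mathcal T_g$. Conditioning on $(G,U)$ gives $E\{1(G=g)\xi(G,U)\phi(U)\}=0$ for all $\phi$ in a determining class. The signed measure $\xi(g,u)\pr(G=g,U\in du)$ is therefore zero.
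\end{proof}

\begin{lemma}\label{lem:finite}
Suppose that Assumptions~\ref{as:mono} and~\ref{as:proxy} hold and that $U$ has $k<\infty$ levels, each of positive probability. Then Assumptions~\ref{as:comp} and~\ref{as:bridge} hold if and only if the $k$ laws of $A$ given $(z,g,u)$ are linearly independent for each $(z,g)$, and the $3k$ laws of $W$ given $(g,u)$ are linearly independent.
\end{lemma}

\begin{proof}
By Bayes' rule, the first rank condition restates Assumption~\ref{as:comp}, and the second restates the last conclusion of Lemma~\ref{lem:W}. It remains to derive Assumption~\ref{as:bridge} from them.

If finitely many laws are linearly independent, the linear map taking a bounded function to its vector of expectations is onto. This gives parts (i) and (ii). For part (iii) with $z=1$, take any bounded $b$ and set $f(1,1,\cdot)=b$. Choose $f(0,1,\cdot)$ so that $E(f\mid G=\AT,U)=0$, then $f(0,0,\cdot)$ so that $E(f\mid G=\CO,U)=0$, and then $f(1,0,\cdot)$ so that $E(f\mid G=\NT,U)=0$. No choice disturbs an earlier equation. Assumption~\ref{as:proxy} now gives $E(f\mid W)=0$. The case $z=0$ is symmetric.
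\end{proof}

We also use an elementary fact: a linear functional that vanishes on the common kernel of finitely many linear functionals is a linear combination of them. We refer to it as linear duality.

\subsection{The proof of Theorem~\ref{thm:ate}}

\begin{proof}
Write $I=1(Z=z)$. For integrable $f(Z,A)$, condition (a) gives $E(f\mid W)=E\{E(f\mid U)\mid W\}$. Hence, by (b),
\begin{equation}\label{eq:equiv0}
E(f\mid U)=0\quad\Longleftrightarrow\quad E(f\mid W)=0.
\end{equation}
Taking $f=IB$, $f=I\delta B$ and $f=Iq_z-1$ identifies $\cN_z$, $\cU_z$ and the set of bridge functions.

For $B\in\cN_z$, we have $E\{IB\beta_z(W,U)\mid W,U\}=\beta_z(W,U)E(IB\mid U)=0$. Thus (d) gives
\[
E[IB\{Y-h(A)\}\mid W]=E[IB\{\alpha_z(A)-h(A)\}\mid W].
\]
By \eqref{eq:equiv0}, the right side vanishes for all $B\in\cN_z$ exactly when $\alpha_z-h\in\cU_z$. This proves (i).

By (a), (c) and (d), $E[Iq_z\{Y-\alpha_z(A)\}]=E(Iq_z\beta_z)=E(\beta_z)$. The formula in (ii) therefore holds for $h=\alpha_z$. By \eqref{eq:bal}, its value is unchanged when an element of $\cU_z$ is added to $h$. Every object in the formula and in \eqref{eq:bal} is determined by the observed law, which proves (ii).

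For (iii), take $\delta\in\cU_z$ violating \eqref{eq:bal}. Define matrices by $M(a,u)=\pr(Z=z,A=a,U=u)$ and $K(u,w)=\pr(W=w\mid U=u)$. By linear duality, $\diag(\delta)M=MC$ for some square matrix $C$. Put $\zeta(w,u)=(CK)(u,w)/K(u,w)$. Then
\[
\sum_u M(a,u)K(u,w)\zeta(w,u)=(MCK)(a,w)=\delta(a)(MK)(a,w),
\]
so $E\{\delta(A)-\zeta(W,U)\mid Z=z,A,W\}=0$. Add $\epsilon\{\delta(A)-\zeta(W,U)\}$ to the conditional success probability of $Y_z$. For small $|\epsilon|$ this defines a law that satisfies (a)--(d) and has the same observed law. Since $E(\zeta)=E(Iq_z\zeta)=E(Iq_z\delta)$, the mean of $Y_z$ changes by $\epsilon\{E(\delta)-E(Iq_z\delta)\}$, which is nonzero for $\epsilon\ne0$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: the law of $(Z,G,A,W)$.}
Take $b$ and $f$ from Assumption~\ref{as:bridge}(iii) with $z=1$. The conditions on $f$ involve only the observed law. Since $S$ is a function of $(Z,G)$, Assumption~\ref{as:proxy} gives $E(f\mid G,U,W)=E(f\mid G,U)$. Lemma~\ref{lem:W} and $E(f\mid W)=0$ show that both sides vanish. Moreover,
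\[
1(G=\AT)f=1(Z=1,G=\AT)b(A)+I_{0,1}f.
\]
For every bounded $t$ it follows that
\[
E\{1(Z=1,G=\AT)b(A)t(W)\}=-E\{I_{0,1}f\,t(W)\}.
\]
The right side is observed. As $b$ ranges over a determining class and $t$ over indicators, these equations determine the measure $\pr(Z=1,G=\AT,A\in\cdot,W\in\cdot)$. The same argument with $z=0$ determines the measure for $(Z=0,G=\NT)$. Subtracting these from the mixed cells gives the two complier measures. The pure cells give the remaining two.

\emph{Step 2: the weighting functions.}
Let $c$ be a constant, and let $t(W)$ and $f(Z,A)$ be integrable. By Assumption~\ref{as:proxy},
\[
E(t\mid Z,G,A)=E\{E(t\mid G,U)\mid Z,G,A\},\qquad
E(f\mid G,W)=E\{E(f\mid G,U)\mid G,W\}.
\]
Apply Assumption~\ref{as:comp} to $1(G=g)\{E(t\mid G,U)-c\}$, and Lemma~\ref{lem:W} to $1(G=g)\{E(f\mid G,U)-c\}$. This gives
\begin{align}
E(t\mid G=g,U)=c&\quad\Longleftrightarrow\quad E(t\mid Z,G=g,A)=c,\label{eq:e1}\\
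E(f\mid G=g,U)=c&\quad\Longleftrightarrow\quad E(f\mid G=g,W)=c.\label{eq:e2}
\end{align}
By Step 1 and \eqref{eq:e1}, the sets $\cD_{z,s}$ and $\mathcal T_g$ and the set of functions $\ell_g$ are identified. Applying \eqref{eq:e2} to $1(Z=z)$ times $B$, $\delta B$ and $q_{z,g}$ identifies $\cN_{z,g}$, $\cU_{z,g}$ and the set of functions $q_{z,g}$. Assumption~\ref{as:red} involves only these sets and the law of $(Z,G,A,W)$. This proves (i).

For (ii), consider a second law satisfying Assumptions~\ref{as:mono}--\ref{as:bridge} with the same observed law, and mark its outcome functions by tildes. The two laws share all the objects in Steps 1 and 2. Fix a cell $(z,s)$.

\emph{Step 3: the effect of $W$.}
For $D\in\cD_{z,s}$, Assumption~\ref{as:proxy} gives $I_{z,s}E\{D(W)\mid Z,A,G,U\}=0$. Hence, by Assumption~\ref{as:add},
\[
E\{I_{z,s}D(W)Y\mid A\}=E\{I_{z,s}D(W)\beta_{z,G}(W)\mid A\}.
\]
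The left side is observed, and the right side is computed from the common law of $(Z,G,A,W)$. The same equation holds for $\tilde\beta$. By Assumption~\ref{as:red}(ii), $\beta_{z,g}(W)-\tilde\beta_{z,g}(W)$ is constant on $G=g$ for each $g\in\cG_{z,s}$. Moving these constants into $\tilde\gamma_{z,g}$, we may take $\tilde\beta_{z,G}(W)=\beta_{z,G}(W)$.

\emph{Step 4: the effect of $A$.}
Let $g\in\cG_{z,s}$, $B\in\cN_{z,g}$ and $t\in\mathcal T_g$. All products below are integrable because $t$ is bounded. Assumptions~\ref{as:proxy} and~\ref{as:add} give
\begin{align*}
&E[I_{z,s}B(A)t(W)\{Y-\alpha_{z,G}(A)-\beta_{z,G}(W)\}]\\
&\qquad=E[\gamma_{z,G}(U)\,E\{I_{z,s}B(A)\mid G,U\}\,E\{t(W)\mid G,U\}]=0.
\end{align*}
Indeed, the first conditional expectation vanishes on $G=g$ and the second on $G\ne g$. The same equation holds for $\tilde\alpha$. Put $\delta_j=\alpha_{z,j}-\tilde\alpha_{z,j}$ and subtract, to obtain
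\[
E\bigl[E\{I_{z,s}B(A)\delta_G(A)\mid G,U\}\,t(W)\bigr]=0\quad\text{for all }t\in\mathcal T_g.
\]
Lemma~\ref{lem:W} and positivity imply $E\{B(A)\delta_g(A)\mid Z=z,G=g,U\}=0$. Since $B$ was arbitrary, $\delta_g\in\cU_{z,g}$. By Assumption~\ref{as:red}(i), it is constant.

\emph{Step 5: the effect of $U$.}
On $G=g$ we have $I_{z,s}=1(Z=z)$. Assumptions~\ref{as:proxy} and~\ref{as:bridge} thus give
\[
E(H_{z,g}\mid G,U)=E\{I_{z,s}q_{z,g}(A)\mid G,U\}\,E\{\ell_g(W)\mid G,U\}=1(G=g).
\]
Consequently,
\[
E[H_{z,g}\{Y-\alpha_{z,G}(A)-\beta_{z,G}(W)\}]=E\{H_{z,g}\gamma_{z,G}(U)\}=E\{1(G=g)\gamma_{z,g}(U)\}.
\]
Adding $E[1(G=g)\{\alpha_{z,g}(A)+\beta_{z,g}(W)\}]$ gives \eqref{eq:formula}. Since $E\{1(G=g)-H_{z,g}\mid G\}=0$, stratum-specific constants do not change its right side. Steps 1--4 show that this right side and $\pi_g$ agree under the two laws.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:generic}}

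\begin{proof}
Let $m_{z,g}(a)$ and $K_g(w)$ be the $k$-vectors, indexed by $u$, of conditional densities of $A$ given $(z,g,u)$ and of $W$ given $(g,u)$. Densities and integrals refer to Lebesgue measure in (a) and counting measure in (b).

In both cases, any $k$ vectors $m_{z,g}(a)$ at distinct points are independent, the same is true of $K_g(w)$, and the $3k$ laws of $W$ are independent. In (a), this follows because a nontrivial combination of $r$ distinct real exponentials has at most $r-1$ real zeros. In (b), the claim for $A$ is assumed, and the claims for $W$ exclude only the zeros of finitely many nonzero polynomials. Lemma~\ref{lem:finite} gives Assumptions~\ref{as:comp} and~\ref{as:bridge}.

\emph{Assumption~\ref{as:red}(i) and the pure cells.}
If $\delta\in\cU_{z,g}$, linear duality gives a matrix $C$ with $\delta(a)m_{z,g}(a)=Cm_{z,g}(a)$ almost everywhere. Take distinct points $a_0,\dots,a_k$ at which this holds. Then $m_{z,g}(a_0)=\sum_{i=1}^k\lambda_im_{z,g}(a_i)$ with every $\lambda_i\ne0$. Applying $C$ and comparing coefficients gives $\delta(a_i)=\delta(a_0)$, so $\delta$ is constant. In a pure cell, Assumption~\ref{as:comp} turns the premise of Assumption~\ref{as:red}(ii) into $E(D\delta_g\mid G=g,U)=0$. The same argument then applies to $K_g$.

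\emph{The mixed cells.}
Label the two strata of the cell $1$ and $2$. Let $\mathcal S\subset\mathbb R^k\times\mathbb R^k$ be the smallest subspace that almost surely contains the vector $\{\pr(G=g,U=u\mid Z=z,S=s,A)\}_{g,u}$. By Assumption~\ref{as:comp}, it projects onto each factor. The determinants of the two projections are therefore nonzero polynomials on $\mathcal S^k$, and so is their product. We can thus choose $k$ elements of $\mathcal S$ as the rows of a matrix $(R_1,R_2)$ with both blocks invertible. This choice depends only on the law of $(Z,A,G,U)$. Put $x(w)=R_1K_1(w)$ and $y(w)=R_2K_2(w)$.

The premise of Assumption~\ref{as:red}(ii) implies $\int D(\delta_1x+\delta_2y)=0$ for all bounded $D$ with $\int Dx=\int Dy=0$. By linear duality, there are matrices $C_1,C_2$ such that
\begin{equation}\label{eq:C}
\delta_1(w)x(w)+\delta_2(w)y(w)=C_1x(w)+C_2y(w)\quad\text{almost everywhere}.
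\end{equation}
In particular, the exterior product equation
\begin{equation}\label{eq:wedge}
x\wedge y\wedge(C_1x+C_2y)=0
\end{equation}
holds at $(x,y)=(x(w),y(w))$ for almost every $w$.

Suppose first that \eqref{eq:wedge} holds on all of $\mathbb R^{2k}$. Separating degrees in $x$ gives $x\wedge y\wedge C_1x=0$ and $x\wedge y\wedge C_2y=0$. If $x$ and $C_1x$ were independent, then, as $k\ge3$, a vector $y$ outside their span would contradict the first identity. Every nonzero vector is therefore an eigenvector of $C_1$, so $C_1$ is a scalar matrix. Likewise $C_2$ is scalar.

In (a), the cubic monomials in the entries of $(K_1,K_2)$ are nonzero multiples of a common positive function times distinct exponentials. No nonzero cubic form vanishes along this curve, so \eqref{eq:wedge} does hold on all of $\mathbb R^{2k}$. Nor does a nonzero quadratic form vanish along it, since multiplying by a coordinate would give such a cubic. By analyticity, $x(w)\wedge y(w)\ne0$ almost everywhere.

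In (b), equation \eqref{eq:wedge} is linear in $(C_1,C_2)$, which ranges over a space of dimension $2k^2$. While a nonscalar solution remains, the preceding argument supplies a point $(x,y)$ that excludes it. Hence some $2k^2-2$ points leave only the two-dimensional space of scalar pairs. A minor of order $2k^2-2$ of this linear system is therefore a nonzero polynomial in the values of $(K_1,K_2)$ at the first $2k^2-2$ levels of $W$. These values are free parameters of the table. Outside a null set, $C_1$ and $C_2$ must thus be scalar, and also $x(w)\wedge y(w)\ne0$ for every $w$.

In both cases, \eqref{eq:C} becomes $(\delta_1-c_1)x+(\delta_2-c_2)y=0$ for constants $c_1,c_2$, with $x$ and $y$ independent almost everywhere. Hence $\delta_1=c_1$ and $\delta_2=c_2$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:inter}}

\begin{proof}
For (i), let $X=(A,W)$ or $X=(W,U)$, and put $\omega_g(X)=\pr(G=g\mid Z=1,X)$. Add $\epsilon\omega_{\CO}(X)$ to the success probability of $Y_1$ among always-takers, and subtract $\epsilon\omega_{\AT}(X)$ among compliers. For small $\epsilon>0$, these are valid probabilities in the enlarged model. The perturbation vanishes among never-takers and has mean zero given $(Z=1,A,W)$. For $X=(A,W)$ this is immediate. For $X=(W,U)$ it follows from $G\indep(Z,A)\mid(W,U)$, a consequence of \eqref{eq:luo}. The observed law is unchanged, while $\mu_{1,\AT}$ strictly increases.

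For (ii), write $M_u(z,a)=\pr(Z=z,A=a,U=u)$ and $L_u(g,w)=\pr(G=g,W=w\mid U=u)$. Define $\tilde U=U$, except that an individual with $U=1$ is relabelled $\tilde U=2$, by independent randomization, with probability $\epsilon L_2(G,W)/L_1(G,W)$. For small $\epsilon>0$, the joint probabilities of $(Z,A,G,W)$ with $\tilde U=1$ and with $\tilde U=2$ are
\[
M_1(L_1-\epsilon L_2)\qquad\text{and}\qquad(M_2+\epsilon M_1)L_2 .
\]
They are positive and factorize, so Assumptions~\ref{as:mono} and~\ref{as:proxy} and \eqref{eq:luo} hold for $\tilde U$. The new factors are invertible linear transformations of the old ones, so Assumptions~\ref{as:comp} and~\ref{as:bridge} hold by Lemma~\ref{lem:finite}. Assumption~\ref{as:red} holds by Theorem~\ref{thm:main}(i).

Given $\tilde U=2$ and $(Z,A,G,W)=(z,a,g,w)$, the probability of $U=1$ is
\[
\lambda_z(a)=\frac{\epsilon M_1(z,a)}{M_2(z,a)+\epsilon M_1(z,a)}.
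\]
Let $\tilde Y_z$ be binary, with success probability given $(Z,A,W,\tilde U,G=g)$ equal to
\[
\alpha_{z,g}(A)+\beta_{z,g}(W)+\gamma_{z,g}(\tilde U)+1(\tilde U=2)\lambda_z(A)\{\gamma_{z,g}(1)-\gamma_{z,g}(2)\}.
\]
This belongs to the enlarged model and equals $E(Y\mid Z=z,A,W,\tilde U,G=g)$. It therefore lies in $(0,1)$ and reproduces the observed law. The conditional mean of the original $Y_z$ is the same expression with $\lambda_Z$ in place of $\lambda_z$. Hence
\[
E\{1(G=g)(\tilde Y_z-Y_z)\}=\{\gamma_{z,g}(1)-\gamma_{z,g}(2)\}\,E[1(G=g,\tilde U=2)\{\lambda_z(A)-\lambda_Z(A)\}].
\]
The condition on treatment probabilities gives $\lambda_1>\lambda_0$. For $g=\AT$, the last display is thus positive when $z=1$ and negative when $z=0$. So $\Delta_{\AT}$ strictly increases.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:probit}}

\begin{proof}
The law of $(Z,G,A,W)$ is identified by hypothesis, and the pure cells identify their own outcome regressions. Define the real-analytic function
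\[
\rho(v)=\Phi(v-\tau)/\{\Phi(v)-\Phi(v-\tau)\}.
\]
The odds of $\AT$ against $\CO$ are $\rho(V)$, and those of $\NT$ against $\CO$ are $\rho(\tau-V)$. In either mixed cell, the difference between two specifications with the same observed regression therefore satisfies
\begin{equation}\label{eq:ratio}
\rho(r_0+r_1a+r_2w)\{f_1(a)+b(w)\}+f_2(a)+c(w)=0
\end{equation}
almost everywhere on the rectangle, where $r_1r_2\ne0$. We show that both additive functions in \eqref{eq:ratio} vanish.

For almost every $w$, \eqref{eq:ratio} holds for almost every $a$. Choose three distinct such values $w_1,w_2,w_3$. Put $v=r_0+r_1a$, $\rho_i(v)=\rho(v+r_2w_i)$, $b_i=b(w_i)$ and $c_i=c(w_i)$. The matrix with rows $(1,\rho_i,b_i\rho_i+c_i)$ annihilates $(f_2(a),f_1(a),1)^\T$. Its determinant is zero, that is,
\begin{equation}\label{eq:det}
\sum_{(i,j,l)}\{(b_j-b_i)\rho_i\rho_j+(c_i-c_j)\rho_l\}=0,
\end{equation}
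where the sum is over the cyclic permutations of $(1,2,3)$. By analyticity, \eqref{eq:det} holds for all real $v$.

The normal tail expansion gives $\log\rho_i(v)=v^2/2+(r_2w_i-\tau)v+O(\log v)$ as $v\to\infty$. The ratio of any two of the six functions $\rho_1\rho_2$, $\rho_2\rho_3$, $\rho_3\rho_1$, $\rho_1$, $\rho_2$, $\rho_3$ thus tends to zero or infinity. They are linearly independent, so $b_1=b_2=b_3$ and $c_1=c_2=c_3$. Hence $b$ and $c$ are almost everywhere constant. Since $\rho$ is not constant on any interval, varying $w$ in \eqref{eq:ratio} gives $f_1+b=f_2+c=0$.

All regressions $\alpha_{z,g}(A)+\beta_{z,g}(W)$ are now identified. Averaging them over the law of $(A,W)$ given $G=g$ gives $\mu_{z,g}$.
\end{proof}

\section{Estimation details}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Write $P_{z,g}=M_{z,g}K_g$, where $M_{z,g}(a,u)=\pr(Z=z,A=a,G=g,U=u)$ and $K_g(u,w)=\pr(W=w\mid g,u)$. By Lemma~\ref{lem:finite}, each $M_{z,g}$ has full column rank $k$, and the $3k$ rows of the matrices $K_g$ are independent.

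The common null space of $Q_{0,0}$ and $Q_{1,0}$ is therefore that of $K_{\CO}$ and $K_{\NT}$, and has codimension $2k$. The matrix $L=K_{\AT}N_0$ has full row rank $k$, and $Q_{z,1}N_0=M_{z,\AT}L$ for $z=0,1$. Thus
\[
Q_{1,1}N_0(Q_{0,1}N_0)^+Q_{0,1}=M_{1,\AT}LL^+M_{0,\AT}^+M_{0,\AT}K_{\AT}=P_{1,\AT}.
\]
The other formula in \eqref{eq:P} is symmetric.

Let $p_g=\{\pr(G=g,U=u)\}_u$. Cancelling full-rank factors shows that the third equation of \eqref{eq:sys} is equivalent to
\begin{equation}\label{eq:third}
M_{z,j}^\T\,\Omega\,K_j^\T=1(j=g)\,p_g\one^\T .
\end{equation}
Combine the first two equations of \eqref{eq:sys} and \eqref{eq:third} with multipliers $a_j\in\mathbb R^{d_A}$, $b_j\in\mathbb R^{d_W}$ and $\Gamma_j\in\mathbb R^{k\times k}$. The resulting left side vanishes for every $\Omega$ exactly when
\[
\sum_{j\in\cG_{z,s}}\{\diag(a_j)P_{z,j}+P_{z,j}\diag(b_j)+M_{z,j}\Gamma_jK_j\}=0.
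\]
Multiplying on the right by any $D\in\cD_{z,s}$ leaves only the middle terms. Assumption~\ref{as:red}(ii) then gives $b_j=\bar b_j\one$ for scalars $\bar b_j$. Independence of the rows of the $K_j$ gives $\diag(a_j)M_{z,j}=-M_{z,j}(\bar b_jI_k+\Gamma_j)$, where $I_k$ is the identity matrix. Hence $a_j\in\cU_{z,j}$, so $a_j=\bar a_j\one$ and $\Gamma_j=-(\bar a_j+\bar b_j)I_k$. Conversely, every such choice makes the left side vanish.

There are thus exactly two independent relations per stratum, which gives the stated rank. For each relation, the right sides combine to $(\bar a_g+\bar b_g)\pi_g+p_g^\T\Gamma_g\one=0$. The system is therefore solvable.

Its first two equations and the diagonal of \eqref{eq:third} show that weighting by $I_{z,s}\Omega_{z,g}(A,W)$ and by $1(G=g)$ gives the same expectation to each of $\alpha_{z,G}(A)$, $\beta_{z,G}(W)$ and $\gamma_{z,G}(U)$. Hence $E\{I_{z,s}\Omega_{z,g}(A,W)Y\}=\pi_g\mu_{z,g}$.

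Near a matrix of rank $r$, the rank-$r$ truncated inverse and the associated projectors are smooth, because the $r$th singular value is separated from the next. So $\widehat\Delta_g$ is a function of the sample means of $I_{z,s}1(A=a,W=w)$ and $YI_{z,s}1(A=a,W=w)$ that is smooth near their expectations and equals $\Delta_g$ there. The central limit theorem and the delta method complete the proof.
\end{proof}

\section{Details of the examples}

\subsection{Example~\ref{ex:cox}}

Condition (a) holds by construction, and (b) is completeness of the normal location family. For (c), take $q_z(j,x)=1+\exp\{(1-2z)cx-c^2\sigma_j^2/2\}$.

Let $\varphi$ be the $N(0,\sigma_1^2-\sigma_2^2)$ density. For bounded $b$, the function given by $B(1,x)=b(x)$ and $B(2,x)=-(\varphi*b)(x)$ lies in $\cN_z$. Let $\delta\in\cU_z$ and write $\delta_j=\delta(j,\cdot)$. Then $\varphi*(\delta_1b)-\delta_2(\varphi*b)$ has mean zero under $N(u,\sigma_2^2)$ for almost every $u$. By completeness,
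\[
\int\varphi(x-y)b(y)\{\delta_1(y)-\delta_2(x)\}\,dy=0\quad\text{for almost every }x.
\]
Letting $b$ range over indicators of intervals with rational endpoints gives $\delta_1(y)=\delta_2(x)$ for almost every $(x,y)$. Hence $\delta$ is constant.

\subsection{Example~\ref{ex:unif}}

Assumptions~\ref{as:mono} and~\ref{as:proxy} hold by construction. Let $\phi$ be Lipschitz on $[0,c]$, and let $L>c$. Set $t=\phi(0)$ on $[0,L]$ and $t(L+x)=\phi(0)+L\phi'(x)$ for almost every $x\in(0,c]$. Then $t$ is bounded and
\[
L^{-1}\int_\theta^{\theta+L}t(x)\,dx=\phi(\theta)\qquad(0\le\theta\le c).
\]
Thus every Lipschitz function of $U$ has a bounded unbiased estimator based on $A$. Every Lipschitz function of $\theta_G(U)=U+2(S_0+S_1)$ has one based on $W$.

The ranges of $\theta_g$ are $[0,1]$, $[2,3]$ and $[4,5]$, so Assumption~\ref{as:bridge}(i) holds with polynomials. Unbiased estimators of $1/e(U)$ and $1/\{1-e(U)\}$ give part (ii). For part (iii) with $z=1$ and bounded $b$, take $f=Zb(A)-(1-Z)b^*(A)$, where $b^*(A)$ is unbiased for the Lipschitz function $E\{b(A)\mid U\}e(U)/\{1-e(U)\}$. The case $z=0$ is symmetric. If $E\{\phi(Z,G,U)\mid Z,G,A\}=0$, multiplying by unbiased estimators of the powers of $U$ gives $E(\phi U^j\mid Z,G)=0$ for all $j\ge0$. Hence $\phi=0$, which is Assumption~\ref{as:comp}.

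Assumption~\ref{as:red}(i) is a classical property of the uniform location family. The nonconstant sines and cosines of period $2$ lie in $\cN_{z,g}$. For $\delta\in\cU_{z,g}$ and almost every $u$, all nonconstant Fourier coefficients of $\delta$ on $[u,u+2]$ therefore vanish. These intervals overlap, so $\delta$ is constant.

For Assumption~\ref{as:red}(ii), the nonconstant sines and cosines $D$ of period $6$ lie in $\cD_{z,s}$. Multiplying the premise by unbiased estimators of the powers of $U$ gives $\sum_{g\in\cG_{z,s}}\pi_g(u)E(D\delta_g\mid g,u)=0$ for almost every $u$. For $x\in[0,6)$, put $w_g(x,u)=x+6\cdot1\{x<\theta_g(u)\}$. If $x$ is uniform, $w_g(x,u)$ has the law of $W$ given $(g,u)$. By uniqueness of Fourier coefficients, for almost every $u$,
\begin{equation}\label{eq:fold}
x\longmapsto\sum_{g\in\cG_{z,s}}\pi_g(u)\,\delta_g\{w_g(x,u)\}
\end{equation}
is almost everywhere constant.

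For $x\in(5,6)$ we have $w_g(x,u)=x$. Linear independence of the functions $\pi_g(u)$ in the cell shows that each $\delta_g$ is almost everywhere constant on $(5,6)$. Subtract these constants, which preserves the premise. Then \eqref{eq:fold} vanishes for almost every $(x,u)$. For fixed $x$, the functions $w_g(x,\cdot)$ are piecewise constant, and the functions $\pi_g(u)$ in the cell are linearly independent on every interval. Hence $\delta_g\{w_g(x,u)\}=0$ for almost every $(x,u)$. That is, $\delta_g(W)=0$ on $G=g$.

\end{document}
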